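\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[lemma]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\efo}{\ensuremath{\mathrm{EF1}_{\mathrm{outer}}}}
\newcommand{\PiTwo}{\ensuremath{\Pi_2^p}}
\newenvironment{cproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\title{The Complexity of EF1 Guarantees for Graphs\\ under Common Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair division of a graph, the vertices are goods and every share must be connected. Which graphs guarantee an allocation that is envy-free up to one good (EF1), whatever the number of agents and whatever their valuations? A Hamiltonian path is sufficient, and the absence of the cutsets of Chen and Zwicker is necessary. We prove that recognizing these graphs is \PiTwo-complete for common additive valuations and \PiTwo-hard for common monotone valuations. The same holds when the number of agents is part of the input. Hence, for these two classes and unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable generalization of either Hamiltonian paths or cutsets characterizes the guarantee. For valuations that need not be common we prove NP-hardness, which gives the same conclusion for cutsets. We also show that the guarantee is compatible with being very far from traceable: there are arbitrarily large $m$-vertex graphs that provide it for common monotone valuations, yet need more than $m/321$ disjoint paths to cover their vertices.
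\end{abstract}

\section{Introduction}

A cake modeled by an interval can be divided among any number of agents so that every share is an interval and nobody envies anybody else. With indivisible goods some envy is unavoidable, and the standard substitute is \emph{envy-freeness up to one good}, or EF1~\cite{Budish}. Connectivity also has a discrete form: the goods are the vertices of a graph, and each share must induce a connected subgraph~\cite{Bouveret}. In this setting one may further ask that the good whose removal eliminates the envy leave the envied share connected. This stronger notion is called \efo.

The discrete counterpart of the interval is a \emph{traceable} graph, that is, a graph with a Hamiltonian path.

\begin{proposition}[\cite{Bilo,Igarashi}]\label{prop:path}
A traceable graph has a connected \efo\ allocation for any number of agents with arbitrary monotone valuations.
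\end{proposition}

Following Chen and Zwicker~\cite{CZ}, we call a guarantee \emph{universal} if it holds for every number of agents. They introduced obstructions to it, called \emph{cutsets}. The simplest is a set of $t$ vertices whose deletion leaves at least $t+2$ components. For common monotone valuations, their main theorem supplies the second implication in
\[
\text{traceable}\ \Longrightarrow\ \text{universal guarantee}\ \Longrightarrow\ \text{no cutset}.
\]
Neither implication reverses. Chen and Zwicker found an eight-vertex graph that has no cutset and fails for three agents, and they raised the possibility of broader notions of cutset. Bousquet, Connor, Totschnig, and Zeitoun~\cite{BCTZ} found non-traceable graphs with the universal guarantee for common monotone valuations. These graphs are one edge short of being traceable.

Such near misses suggest that the two conditions might only need adjusting. That is what happens for two agents: a graph guarantees \efo\ exactly when it has a \emph{bipolar ordering}, which relaxes a Hamiltonian path, and exactly when it has no \emph{trident}, which is a special cutset~\cite{Bilo}.

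\begin{question}\label{q:main}
Is the universal guarantee characterized by the presence of some generalized Hamiltonian path, or by the absence of some generalized cutset?
\end{question}

\noindent\textbf{Our contributions.}
For common valuations, both answers are negative unless $\mathrm{NP}=\mathrm{coNP}$. All we assume of a generalized path or cutset is that it has polynomial size and can be checked in polynomial time.

The reason is that recognizing the graphs with the universal guarantee is \PiTwo-complete for common additive valuations and \PiTwo-hard for common monotone valuations (Theorem~\ref{thm:complete}). This holds for both EF1 and \efo, and also when the number of agents is part of the input. The hardness comes with a large gap (Theorem~\ref{thm:main}). Our yes-instances guarantee \efo\ for all common monotone valuations and all numbers of agents. Our no-instances, on $m$ vertices, fail even envy-freeness up to $m^{1-\varepsilon}$ goods, under a common additive valuation with values $0$ and $1$.

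For valuations that need not be common we obtain NP-hardness. Under the same assumption, this settles the cutset half of Question~\ref{q:main}; the other half remains open for those valuations.

The construction also has an unconditional consequence. A graph with the universal guarantee for common monotone valuations may need linearly many disjoint paths to cover its vertices (Theorem~\ref{thm:far}). Up to the constant, no graph is farther from traceable.

\smallskip
\noindent\textbf{Related work.}
Deciding whether a connected EF1 or \efo\ allocation exists for \emph{given} valuations is NP-hard~\cite{Deligkas,BCTZ}, and detecting a cutset of given valence is NP-complete~\cite{CZ}. Neither result determines the complexity of the guarantee, which quantifies over all valuations and can fail without a cutset. For three agents, the guarantee has been characterized among trees and complete bipartite graphs~\cite{BILS}. A recent preprint~\cite{Tough} proves Chv\'atal's conjecture that sufficiently tough graphs are Hamiltonian, so a much stronger condition than the absence of cutsets is sufficient. Bensmail~\cite{Bensmail} proved \PiTwo-completeness for some problems about connected partitions with prescribed sizes.

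We borrow three ideas. The counting in Lemma~\ref{lem:false} is a tight case of the deprived-agent argument in~\cite{CZ}. The use of long paths to imitate divisible edges comes from Igarashi and Zwicker~\cite{IZ}. The last step of Lemma~\ref{lem:true}, which pushes goods toward a poorest agent, adapts the argument of Bil\`o et al.~\cite{Bilo} for common valuations on a path. The new ingredient is a gadget that must be traversed in different ways under different valuations, together with a proof that these ways suffice for every common monotone valuation.

\smallskip
\noindent\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:main} gives the construction and proves the main theorem. Section~\ref{sec:complete} derives completeness and returns to Question~\ref{q:main}. Section~\ref{sec:far} treats the distance from traceability, and Section~\ref{sec:conclusion} lists open problems.

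\section{Preliminaries: EF1 Guarantees for Graphs}\label{sec:prelim}

Let $G=(V,E)$ be a connected graph with $m$ vertices. A set of vertices is \emph{connected} if it is empty or induces a connected subgraph. A \emph{connected allocation} to $n$ agents is a partition $(X_1,\dots,X_n)$ of $V$ into connected, possibly empty, \emph{shares}.

Agent $i$ has a valuation $v_i\colon 2^V\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. It is \emph{monotone} if $X\subseteq X'$ implies $v_i(X)\le v_i(X')$, and \emph{additive} if the value of a set is the sum of the values of its vertices.\footnote{A monotone valuation given only on connected sets extends to all sets by taking the largest value of a connected subset.} Valuations are \emph{common} if all agents have the same one. We write CA for common and additive, and CM for common and monotone.

\begin{definition}
An allocation is \emph{EF$k$} if for all agents $i,j$ there is a set $F\subseteq X_j$ with $|F|\le k$ and $v_i(X_i)\ge v_i(X_j\setminus F)$. It is \efo\ if this holds with $k=1$ and with $X_j\setminus F$ connected.
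\end{definition}

Given a class of valuations, $G$ \emph{guarantees} a fairness notion for $n$ agents if every profile in the class admits a connected allocation satisfying it. It does so \emph{universally} if this holds for every $n\ge1$. For $n\ge m$, giving each agent at most one vertex is \efo, so only $n<m$ matters.

We reduce from the following \PiTwo-complete problem~\cite{Stockmeyer,Wrathall}. The input is a formula $\Phi=\forall x_1\dots x_r\,\exists z_1\dots z_{r'}\ \varphi$, where $\varphi$ is in conjunctive normal form. The question is whether $\Phi$ is true, that is, whether every assignment of the universal variables extends to one satisfying $\varphi$. We assume that $\Phi$ has at least one variable.

\section{Forks, Switches, and the Main Theorem}\label{sec:main}

Our graphs have two integer parameters $L,M\ge2$. They are built from \emph{bars}, which are induced paths on $L$ vertices, and from single vertices called \emph{connectors} and \emph{hubs}. The two ends of a bar are its \emph{ports}.

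\begin{definition}[fork]
A \emph{fork} consists of bars $A,B,C$ and connectors $f,g$, and is attached to a \emph{parent port} $p$ outside it. One port $a$ of $A$ is called the \emph{tap}. The ports of $B$ are $b,b'$, and those of $C$ are $c,c'$. The connector $f$ is adjacent to $a,b',c$, and $g$ is adjacent to $b,c',p$.
\end{definition}

There are two intended ways to traverse a fork. When it is \emph{off}, it forms the path $A\,f\,B\,g\,C$, which uses $a$ and $b$ but not $p$. When it is \emph{on}, it forms the path $B\,f\,C\,g$, which starts at $b$ and continues to $p$, together with the separate path $A$. So a fork makes $a$ and $b$ available at the price of using $p$.

\begin{definition}[formula graph]
For each variable $z$ of $\Phi$, universal or existential, take a \emph{root bar} with a port $\rho_z$. For each of the literals $z$ and $\neg z$, take a chain of forks: one for each occurrence of the literal in $\varphi$, followed by a \emph{spare} fork. The parent port of the first fork is $\rho_z$. The parent port of each later fork is the port $b$ of its predecessor. For each clause, take a bar $D$ and a connector $d$. Join $d$ to one port of $D$ and to the taps of the forks for the occurrences in that clause.
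\end{definition}

Let $\beta$ and $\gamma$ be the numbers of bars and connectors in the formula graph. Then $\beta-\gamma\ge3$. The next gadget allows the valuation to choose the values of the universal variables.

\begin{definition}[switch]
Put $K=3M+2$. The \emph{switch} of a universal variable $x$ has bars $T,T',E_1,\dots,E_K$ and connectors $u,u',y_1,\dots,y_K$. Write $h=y_{K-1}$ and $s=y_K$. Its edges are as follows.
\begin{itemize}
\item $Y=E_1\,y_1\,E_2\,y_2\cdots E_K\,y_K$ is a path.
\item Each of $u,u',y_1,\dots,y_{K-1}$ is adjacent to all other vertices of $Y\cup\{u,u'\}$.
\item $u$ is adjacent to one port of $T$, and $u'$ to one port of $T'$.
\item $s$ is adjacent to the tap of the spare fork of $x$.
\item $h$ is adjacent to the ports $a$ and $b$ of the spare fork of $\neg x$.
\end{itemize}
The \emph{blocks} of the switch are the subpaths
\[
W_\ell=E_{3\ell-2}\,y_{3\ell-2}\,E_{3\ell-1}\,y_{3\ell-1}\,E_{3\ell}\,y_{3\ell}\qquad(1\le\ell\le M).
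\]
We write $Z=W_1\cdots W_M$ and $P=T'u'$, adding a subscript $x$ when needed.
\end{definition}

The graph $G(\Phi,L,M)$ consists of the formula graph, the $r$ switches, and $\beta-\gamma-1$ hubs. Each hub is adjacent to every other vertex. There are $\beta^*=\beta+r(K+2)$ bars in all, and exactly $\beta^*-1$ vertices outside the bars.

Informally, a switch works as follows. If some block is worth less than a share, that block can do without its middle connector, which frees $h$ for use at the fork of $\neg x$. If every block is valuable, the switch may need all its connectors. But then $Z$ holds enough value to complete a share that begins in $P$, so the rest of the switch can be traversed from $T$ to the fork of $x$.

\subsection{False formulas}

\begin{lemma}\label{lem:false}
Suppose that some assignment $\alpha$ of the universal variables, with $t$ of them true, has no satisfying extension. Let $k\ge1$, $L\ge k\beta^*$, and $n=\beta+2r+tK-1$. Then there is a CA valuation with vertex values in $\{0,1\}$ under which $G(\Phi,L,M)$ has no connected EF$k$ allocation to $n$ agents.
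\end{lemma}

\begin{proof}
Call every bar \emph{valuable}, except the bars $E_1,\dots,E_K$ in the switches of variables that are false under $\alpha$. There are $n+1$ valuable bars. Give their vertices value $1$, and all other vertices value $0$.

Suppose that a connected EF$k$ allocation exists. Since $n<\beta^*$, some share is worth at least $L+L/n>L+k$. Hence \emph{every share is worth more than $L$}. In particular, every share meets at least two valuable bars.

Call a vertex a \emph{token} if it is a hub, a connector of the formula graph, a connector in the switch of a true variable, or the connector $h$ in the switch of a false variable. The number of tokens is
\[
(\beta-1)+t(K+2)+(r-t)=n-(r-t).
\]

\begin{claim}\label{cl:tight}
Distinct tokens lie in distinct shares. For each false variable, some share without tokens contains two of the vertices $u,u',s$ of its switch.
\end{claim}

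\begin{cproof}
Delete all tokens. A remaining component contains more than one valuable bar only if it contains what is left of the switch of a false variable $x$. Its valuable bars are then $T$, $T'$, and the bar $A$ of the spare fork of $x$. These are attached to the rest of the component only through $u$, $u'$, and $s$, respectively. So every share without tokens contains two of $u,u',s$ for some false variable, and each false variable accounts for at most one such share. There are $n$ shares, $n-(r-t)$ tokens, and $r-t$ false variables. Both assertions follow.
\end{cproof}

Write $[w]$ for the share of a token $w$. Call a fork \emph{active} if $p\in[g]$.

\begin{claim}\label{cl:fork}
If a fork is not active, then $a\in[f]$ and $b\in[g]$.
\end{claim}

\begin{cproof}
All outside neighbors of $B$ and of $C$ are tokens. As $p\notin[g]$, Claim~\ref{cl:tight} gives $[g]\subseteq B\cup C\cup\{g\}$. This share must meet both bars, so it contains $b$. If $a\notin[f]$, then likewise $[f]\subseteq B\cup C\cup\{f\}$. The two shares would together be worth at most $2L$, which is impossible.
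\end{cproof}

If a fork is active, its connector $g$ shares the port $b$ of its predecessor, so the predecessor is active by Claim~\ref{cl:fork}. The first forks of $z$ and $\neg z$ cannot both be active, as they have the same parent port. Thus there is an assignment $\alpha'$ of all variables that makes every literal with an active fork true.

The share $[d]$ of a clause connector meets two valuable bars, so it contains a tap adjacent to $d$. The fork of that tap is active by Claim~\ref{cl:fork}. Hence $\alpha'$ satisfies $\varphi$.

Finally, let $x$ be a universal variable. If $x$ is true under $\alpha$, then $[s]$ contains the tap adjacent to $s$, since otherwise $[s]\subseteq E_K\cup\{s\}$. So the spare fork of $x$ is active. If $x$ is false under $\alpha$, then $[h]$ contains at most one of $u,u',s$, by Claim~\ref{cl:tight}. Through these vertices it reaches at most one valuable bar. It therefore contains the port $a$ or $b$ of the spare fork of $\neg x$, and that fork is active. Thus $\alpha'$ extends $\alpha$, a contradiction.
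\end{proof}

\subsection{True formulas}\label{sec:true}

We first describe the structure that replaces a Hamiltonian path. Take an assignment satisfying $\varphi$, and choose one block in the switch of each false universal variable.

Turn the forks of true literals on and those of false literals off. For each variable, the bars $B,C$ of its true literal now lie on a single path, which starts at the port $b$ of the spare fork and ends with the root bar. For each clause, choose a true occurrence and form the path $D\,d\,A$ with the bar $A$ of its fork. Every connector joins two bars and no cycle arises, so the formula graph is partitioned into $\beta-\gamma$ paths. Now treat each universal variable $x$.
\begin{itemize}
\item If $x$ is true, extend the bar $A$ of its spare fork to the path $T\,u\,Y\,A$. Set $P_x$ aside.
\item If $x$ is false, use $h$ to join the two different paths that end at the ports $a$ and $b$ of the spare fork of $\neg x$. Let $W_\ell$ be the chosen block. Obtain $Y^*$ from $Y$ by moving $y_{3\ell-1}$ to the position vacated by $h$, and add the sequence $T\,u\,Y^*\,u'\,T'$. Consecutive vertices in this sequence are adjacent, except at the \emph{gap} between $E_{3\ell-1}$ and $E_{3\ell}$.
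\end{itemize}
In both cases the number of sequences remains $\beta-\gamma$. Concatenate them, keeping the orientations just displayed and placing a hub between successive sequences. The result is the \emph{main sequence}. It contains every vertex outside the paths $P_x$ of true variables. If $r=0$, it is a Hamiltonian path.

\begin{lemma}\label{lem:true}
Let $\Phi$ be true. Put $\Delta=26$ if $\Phi$ has only universal variables and no clauses, and $\Delta=2\beta+10r$ otherwise. If $M\ge\Delta+6$, then $G(\Phi,L,M)$ universally guarantees \efo\ for CM valuations.
\end{lemma}

\begin{proof}
Fix $n<m$ and a CM valuation. List all subsets of $V$ by increasing value, breaking ties first by size and then arbitrarily, and replace each value by its position in the list. An allocation that is \efo\ for the new valuation is also \efo\ for the old one. So we may assume that $v$ is a strictly monotone bijection from $2^V$ to $\{0,\dots,2^m-1\}$.

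For an integer $\theta$ in this range, call a set \emph{$\theta$-heavy} if its value exceeds $\theta$. Declare a universal variable \emph{true at $\theta$} if all its blocks are $\theta$-heavy, and false otherwise. For a false variable, choose its least valuable block. Since $\Phi$ is true, we can extend this assignment to a satisfying one and form a main sequence $S_\theta$.

Call two consecutive vertices of $S_\theta$ a \emph{broken pair} if they are not consecutive in $S_{\theta+1}$. We may assume that there are at most $\Delta$ broken pairs. Indeed, each contains a hub, a connector of the formula graph, or one of five vertices in a switch: $u,u',h,s$, and the middle connector of its least valuable block. This gives at most $2(\beta-1+5r)$ pairs. In the special case with only universal variables and no clauses, each variable contributes three sequences. We concatenate these variable by variable, in a fixed order and with the hubs in a fixed order. Only one set has value $\theta+1$, so at most one variable changes. Its broken pairs involve four hubs at most, four fork connectors, and five switch vertices. So there are at most $26$ of them.

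For a variable $x$ that is true at $\theta$, let its \emph{quota} $q_x(\theta)$ be one more than the largest number of disjoint $\theta$-heavy subpaths of $P_x$. A \emph{$\theta$-packing} consists of
\begin{itemize}
\item for each true $x$, a prefix $Z'_x$ of $Z_x$, and a partition of the \emph{side sequence} $P_xZ'_x$ into exactly $q_x(\theta)$ intervals, all $\theta$-heavy; and
\item a possibly empty family of disjoint $\theta$-heavy intervals of the \emph{reduced sequence}, obtained from $S_\theta$ by deleting all the prefixes $Z'_x$.
\end{itemize}
These intervals are the \emph{side parts} and the \emph{main parts}. Any $\theta$-heavy prefix can serve as $Z'_x$: take it together with $q_x(\theta)-1$ heavy subpaths of $P_x$, and enlarge these intervals to cover the side sequence. In particular, $\theta$-packings exist. Let $\nu(\theta)$ be the largest number of parts in one.

\begin{claim}\label{cl:step}
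$\nu(\theta+1)\ge\nu(\theta)-\Delta-4$.
\end{claim}

\begin{cproof}
Take a largest $\theta$-packing, and let $X^*$ be the set of value $\theta+1$. This is the only set that stops being heavy. False variables remain false. A true variable $x$ with $X^*\not\subseteq P_x\cup Y_x$ keeps its truth value and quota, and we keep its prefix and side parts. At most one true variable $x$ is left, and there are two cases for it.

Suppose that $x$ is still true at $\theta+1$. Its quota drops by at most one. Replace its prefix by the shortest $(\theta+1)$-heavy prefix $Z''$, and partition the side sequence afresh. Discard the main parts, at most two, that contain $u_x$ or the last vertex of $Z''$. Any other main part meeting $Z''$ lies in a proper prefix of $Z''$, and so equals $X^*$.

Suppose instead that $x$ becomes false. Then $P_x$ is an interval of $S_{\theta+1}$, and it contains at least $q_x(\theta)-2$ disjoint $(\theta+1)$-heavy subpaths. Use these as main parts in place of the side parts of $x$, and discard the main part containing $u_x$, if there is one.

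Either case costs at most three parts. Also discard $X^*$ if it is a main part. Finally, discard each old main part whose span in $S_\theta$ contains a broken pair. The spans are disjoint, so this costs at most $\Delta$ parts. Every surviving span is an interval of $S_{\theta+1}$, and deleting the new prefixes from it leaves exactly the old part. We have obtained a $(\theta+1)$-packing.
\end{cproof}

At $\theta=0$ every universal variable is true, and the singletons form a packing. Thus $\nu(0)=m$, while $\nu(2^m-1)=0$. From now on, fix $\theta$ with $\nu(\theta)\ge n>\nu(\theta+1)$, and omit it from the terminology. By Claim~\ref{cl:step},
\begin{equation}\label{eq:few}
\nu(\theta)\le n+\Delta+3.
\end{equation}

\begin{claim}\label{cl:prefix}
In every packing with at least $n$ parts, $\emptyset\ne Z'_x\ne Z_x$ for each true $x$.
\end{claim}

\begin{cproof}
The prefix is nonempty by the definition of the quota. Suppose that $Z'_x=Z_x$. Replace it by the first block, and partition the side sequence afresh. The other $M-1$ blocks return to the reduced sequence directly after $u_x$. Discard the main part containing $u_x$, if there is one, and add these blocks as main parts. The new packing has at least $n+M-2\ge n+\Delta+4$ parts, contrary to~\eqref{eq:few}.
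\end{cproof}

Let $q$ be the sum of the quotas. Then $q<n$. This is clear if no variable is true; otherwise apply Claim~\ref{cl:prefix} to a packing with full prefixes and no main parts. From a largest packing we can therefore keep exactly $n-q\ge1$ main parts, and enlarge them to cover the reduced sequence. This gives a \emph{division}, by which we mean a packing with exactly $n$ parts that cover $V$.

\begin{claim}\label{cl:conn}
Every part $X$ of a division is connected. So is $X\setminus\{e\}$, if $e$ is the first or last vertex of $X$, or the first vertex of $Z_x\setminus Z'_x$ for a true $x$.
\end{claim}

\begin{cproof}
Side sequences are paths. Since $u_x$ is adjacent to all of $Y_x$, consecutive vertices of the reduced sequence are adjacent except at gaps. This remains so when the first vertex of $Z_x\setminus Z'_x$ is deleted.

Suppose that $X$ contains the two vertices at a gap, and let $W_\ell$ be the block concerned. This block is not heavy, so $X\not\subseteq W_\ell$. Hence $X$ contains $y_{3\ell-2}$ or $y_{3\ell}$ as a vertex other than its first or last. That connector differs from $e$ and is adjacent to both vertices at the gap.
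\end{cproof}

Choose a division in which the least value $\tau$ of a part is as large as possible, and let $O$ be the unique part of value $\tau$. We assign one \emph{target} part to the reduced sequence and one to each side sequence.
\begin{itemize}
\item In the sequence containing $O$, the target is $O$.
\item In every side sequence not containing $O$, the target is the last part.
\item If $O$ lies in the side sequence of $x$, the target of the reduced sequence is the part containing the first vertex $w$ of $Z_x\setminus Z'_x$. This vertex exists by Claim~\ref{cl:prefix}.
\end{itemize}
Each part $X\ne O$ now gets an \emph{exit vertex} $e(X)$ and a \emph{receiver}.
\begin{enumerate}
\item If $X$ is not a target, $e(X)$ is its end vertex on the side facing the target of its sequence. The receiver is the neighboring part on that side.
\item If $X$ is the target of the side sequence of $x$, then $e(X)$ is its last vertex, which lies in $Z'_x$ by Claim~\ref{cl:prefix}. The receiver is the main part containing $u_x$.
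\item If $X$ is the target of the reduced sequence, then $e(X)=w$. The receiver is the last part of the side sequence containing $O$.
\end{enumerate}
As long as some $X\ne O$ satisfies $v(X\setminus\{e(X)\})>\tau$, move $e(X)$ to its receiver, and update the targets and exit vertices. A move of type~2 shortens a prefix by one vertex, and a move of type~3 lengthens one. All parts remain heavy intervals, so each move produces a division. All parts other than $O$ remain worth more than $\tau$. By the choice of $\tau$ and strict monotonicity, $O$ therefore never receives a vertex.

The process terminates. A prefix can only grow if its side sequence contains $O$, and can only shrink otherwise. So there are finitely many moves of types~2 and~3. After the last of them, the same parts remain targets, and each move brings a vertex one part closer to the target of its sequence.

At termination, every part is worth at least $\tau$, and nobody envies $O$. Every other part $X$ satisfies $v(X\setminus\{e(X)\})\le\tau$. By Claim~\ref{cl:conn}, the parts form a connected \efo\ allocation.
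\end{proof}

\subsection{Main theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $0<\varepsilon<1$. Given a connected graph $G$ with $m$ vertices and a positive integer $n$, it is \PiTwo-hard to distinguish the following cases.
\begin{description}
\item[Yes:] $G$ universally guarantees \efo\ for CM valuations.
\item[No:] Under some CA valuation with vertex values in $\{0,1\}$, no connected allocation of $G$ to $n$ agents is EF$k$ for any $k\le m^{1-\varepsilon}$.
\end{description}
\end{theorem}

\begin{proof}
Given $\Phi$, double the number of universal variables by adding variables that occur in no clause, and let $r$ be the new number. If $\Phi$ is false, then some assignment with exactly $r/2$ true universal variables has no satisfying extension. With $\Delta$ as in Lemma~\ref{lem:true}, put
\[
M=\Delta+6,\qquad k=\bigl(2(\beta^*)^2\bigr)^{\lceil1/\varepsilon\rceil},\qquad L=k\beta^*,\qquad n=\beta+2r+\tfrac r2K-1.
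\]
The number $\beta^*$ does not depend on $L$, so these parameters are well defined. The graph $G=G(\Phi,L,M)$ can be built in polynomial time, and its hubs make it connected. It has
\[
m\le2L\beta^*=2k(\beta^*)^2\le k^{1+\varepsilon}
\]
vertices, whence $m^{1-\varepsilon}\le k$. If $\Phi$ is true, Lemma~\ref{lem:true} gives the first case. If $\Phi$ is false, Lemma~\ref{lem:false} gives the second.
\end{proof}

\section{Completeness and the Limits of Characterization}\label{sec:complete}

For each class of valuations there are four \emph{guarantee problems}. The fairness notion is either EF1 or \efo, and the guarantee is either universal or for a number of agents given in the input.

\begin{theorem}\label{thm:complete}
Each of the four guarantee problems is
\begin{enumerate}
\item \PiTwo-complete for CA valuations;
\item \PiTwo-hard for CM valuations;
\item NP-hard for arbitrary additive valuations and for arbitrary monotone valuations.
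\end{enumerate}
\end{theorem}

\begin{proof}
Hardness in the first two items follows from Theorem~\ref{thm:main}, because CA valuations are CM and \efo\ implies EF1.

For membership in \PiTwo, suppose that a CA valuation $v$ defeats every connected allocation to $n<m$ agents. For each allocation choose agents $i,j$ who witness the failure. Record the inequalities $v(X_j\setminus F)-v(X_i)>0$ for all admissible sets $F$. These are homogeneous in the $m$ vertex values, with coefficients in $\{0,\pm1\}$. After scaling $v$, each left-hand side is at least $1$. The inequalities in this form, together with nonnegativity, define a nonempty polyhedron that contains no line. It has a vertex, which by Cramer's rule has bit length polynomial in $m$. This vertex also defeats every allocation. Thus the guarantee holds if and only if, for all relevant $n<m$ and all valuations of polynomial bit length, there exists a fair connected allocation. This is a \PiTwo\ condition.

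For the third item, let $\Phi$ have no universal variables, and take $L=\beta$. If $\varphi$ is satisfiable, the main sequence is a Hamiltonian path, and Proposition~\ref{prop:path} applies. Otherwise, Lemma~\ref{lem:false} shows that EF1 fails for $\beta-1$ agents under a CA valuation.
\end{proof}

Call a kind of structure \emph{checkable} if its instances have size polynomial in that of the graph and can be verified in polynomial time. Hamiltonian paths, bipolar orderings, tridents, and the cutsets of~\cite{CZ} are all checkable. We can now answer Question~\ref{q:main} for common valuations.

\begin{corollary}
Assume $\mathrm{NP}\ne\mathrm{coNP}$, and consider either EF1 or \efo.
\begin{enumerate}
\item For each of the four classes of valuations in Theorem~\ref{thm:complete}, the universal guarantee is not equivalent to the absence of any checkable kind of structure.
\item For CA and for CM valuations, it is not equivalent to the presence of any checkable kind of structure either.
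\end{enumerate}
\end{corollary}

\begin{proof}
An equivalence of the first kind would place an NP-hard problem in coNP. One of the second kind would place a coNP-hard problem in NP.
\end{proof}

Combining the two kinds of condition does not help for common valuations. A characterization by a Boolean combination of them would put a \PiTwo-hard problem in $\mathrm{P}^{\mathrm{NP}}$, and the polynomial hierarchy would collapse.

\section{Universal Guarantees Far from Traceability}\label{sec:far}

The non-traceable examples of~\cite{BCTZ} can be covered by two disjoint paths. Ours require linearly many.

\begin{theorem}\label{thm:far}
For every $r\ge1$ there is a graph on $321r-1$ vertices that universally guarantees \efo\ for CM valuations, and whose vertices cannot be covered by $r$ vertex-disjoint paths.
\end{theorem}

\begin{proof}
Let $\Phi$ have $r$ universal variables, no other variables, and no clauses. Take $G=G(\Phi,2,32)$. Then $K=98$ and $\beta^*=107r$, so $G$ has $3\beta^*-1=321r-1$ vertices. The guarantee follows from Lemma~\ref{lem:true}.

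Consider a cover by $\pi$ vertex-disjoint paths. Each bar and each connector belongs to one variable. Call a variable \emph{tight} if each of its bars is a subpath of the cover, and each of its connectors has two bar vertices as its neighbors in the cover.

No variable $x$ is tight. Otherwise, each of its connectors uses two ports, and no port is used twice. The connector $s$ has only two neighbors in bars, so it uses the tap of the fork of $x$. In that fork, $f$ must then use $b'$ and $c$. To avoid a cycle, $g$ must use $\rho_x$. In the fork of $\neg x$, it follows that $g$ uses $b$ and $c'$. To avoid a cycle, $f$ must use $a$. So $h$ uses two ports of the bars $E_1,\dots,E_K$, as does each of $y_1,\dots,y_{K-2}$. Each of $s,u,u'$ uses at least one such port. This requires $2K+1$ ports, and only $2K$ exist.

Now delete the $\beta^*-1$ hubs and connectors from the cover one at a time, starting with the hubs. Each deletion increases the number of paths by at most one, and at the end every bar contains at least one path. For a variable that is not tight, either one of its bars ends up containing two or more paths, or the deletion of one of its connectors fails to increase the count. Here we use that connectors of different variables are nonadjacent. Hence $\pi+(\beta^*-1)\ge\beta^*+r$, that is, $\pi\ge r+1$.
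\end{proof}

\section{Conclusion}\label{sec:conclusion}

For common valuations, the two-agent characterization of EF1 guarantees has no analogue for arbitrarily many agents, unless $\mathrm{NP}=\mathrm{coNP}$. Three problems remain. First, our reduction uses an unbounded number of agents, so a characterization for three agents, or for each fixed number, is still possible. Second, Lemma~\ref{lem:true} relies on the valuation being common; we do not know whether the universal guarantee is also \PiTwo-hard for arbitrary additive or monotone valuations. Third, a monotone counterexample may need an exponentially long description, and we do not know whether the problem for CM valuations lies in the polynomial hierarchy.

\begin{thebibliography}{99}

\bibitem{BILS} X.~Bei, A.~Igarashi, X.~Lu, and W.~Suksompong. The price of connectivity in fair division. \emph{SIAM Journal on Discrete Mathematics}, 36, 2022.

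\bibitem{Bensmail} J.~Bensmail. On the complexity of partitioning a graph into a few connected subgraphs. \emph{Journal of Combinatorial Optimization}, 30, 2015.

\bibitem{Bilo} V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131, 2022.

\bibitem{BCTZ} N.~Bousquet, F.~Connor, A.~Totschnig, and S.~Zeitoun. Fair division of graphs: Beyond traceability. arXiv:2608.29902, 2026.

\bibitem{Bouveret} S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi, and D.~Peters. Fair division of a graph. In \emph{Proceedings of IJCAI}, 2017.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

\bibitem{CZ} J.~Chen and W.~S. Zwicker. Cutsets and EF1 fair division of graphs. arXiv preprint, February 2024.

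\bibitem{Deligkas} A.~Deligkas, E.~Eiben, R.~Ganian, T.~Hamm, and S.~Ordyniak. The parameterized complexity of connected fair division. In \emph{Proceedings of IJCAI}, 2021.

\bibitem{Igarashi} A.~Igarashi. How to cut a discrete cake fairly. In \emph{Proceedings of AAAI}, 2023.

\bibitem{IZ} A.~Igarashi and W.~S. Zwicker. Fair division of graphs and of tangled cakes. arXiv:2102.08560, 2021.

\bibitem{Stockmeyer} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem{Wrathall} C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:23--33, 1976.

\bibitem{Tough} A proof of Chv\'atal's toughness conjecture and cycles of consecutive lengths. arXiv:2612.22466, 2026.

\end{thebibliography}
\end{document}
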